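# How Far the Subproblems of the MOEA/D Must Communicate: On Spanning Trees, Only a Linear Radius Gives Polynomial Runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOEA/D decomposes a multi-objective problem into $N+1$ subproblems and offers each new solution to the subproblems within a communication radius $r$ of its parent. The only proven benefit of this exchange is a logarithmic speed-up on the OneMinMax benchmark, for which $r=1$ suffices. We show that on a classic NP-hard problem, the radius determines the exponent of the runtime. On every bi-objective minimum spanning tree instance with $n$ edges, the mutation-based Chebyshev MOEA/D finds all extreme points of the Pareto front in expected time $O(N^3 n^{80N/r})$, provided that $N$ is at least about twice the largest objective value. Conversely, there are such instances on which it needs time $n^{\Omega(\min\{N/r,\sqrt N\})}$ from a random start, even to approximate the front within a constant factor. Without any exchange, it can need time $n^{\Omega(N^{1/3})}$. Hence, the worst-case exponent is $\Theta(N/r)$ for all $r\ge\sqrt N$, and the runtime is polynomial if and only if each neighborhood is a constant fraction of the population.

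## 1 Introduction

The MOEA/D [2] is the best-known decomposition-based evolutionary algorithm for multi-objective optimization. It keeps one solution for each of many single-objective subproblems. These subproblems cooperate, since an offspring created for one of them may replace the solutions of its neighbors. Every user has to choose the size of this neighborhood.

For a long time, runtime analyses made no use of this cooperation. Doerr, Elmoutassim, Krejca, and Kibulu [1] recently proved the first benefit. On OneMinMax, the runtime is $\Theta(n^2\log n)$ for communication radius $r=0$ and $\Theta(n^2)$ for every $r\ge1$. They ask for which other problems the exchange helps, and whether different non-trivial radii can lead to different runtimes. Their result leaves open the possibility that the exchange is a minor acceleration whose radius hardly matters. Experiments, in contrast, favor neighborhoods that contain a constant fraction of the population [12].

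**Our Contribution.** We answer both questions for the bi-objective minimum spanning tree problem. We consider the mutation-only MOEA/D with $N+1$ uniformly weighted Chebyshev subproblems and the origin as reference point. As in previous works on this problem, the goal is to find all extreme points of the Pareto front, which form a 2-approximation of it. We assume $N\ge 2F+2$, where $F$ bounds the objective values, so that each Pareto optimum has a subproblem of its own.

Our main result (Theorem 1) is that the worst-case runtime is $n^{\Theta(N/r)}$, up to a factor polynomial in $N$, for all $r\ge\sqrt N$. For $1\le r<\sqrt N$ it is at least $n^{\Omega(\sqrt N)}$, and for $r=0$ it is at least $n^{\Omega(N^{1/3})}$ (Theorem 13). Consequently, the runtime is polynomial exactly if $r=\Omega(N)$ (Corollary 14). To our knowledge, this is the first super-polynomial advantage proven for the solution exchange. It is also the first asymptotic separation between the total runtimes of two non-trivial radii.

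The upper bound holds for arbitrary matroids and arbitrary initial populations. The lower bounds hold with high probability from a random start, and they also exclude every constant approximation ratio. Our proof further suggests a simple remedy. If each offspring is also offered to the single subproblem that matches its objective value, then radius $1$ gives the runtime $O(N^3n^2)$ (Corollary 7).

**Outline.** Section 2 reviews earlier results, and Section 3 defines the problem and the algorithm. Section 4 treats radii $r\ge1$, and Section 5 treats $r=0$. Section 6 lists limitations and open problems. One longer proof is given in the appendix.

## 2 Related Work

The runtime analysis of the MOEA/D started with Li et al. [3]. Later works studied, among other things, the mutation operator [4], adaptive decompositions [5], and approximations of large fronts [6]. None of them derives a benefit from the exchange. The work closest to ours is [1]. From it, we take the algorithmic model and the idea that unchanged copies carry a solution from one subproblem to the next.

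For bi-objective spanning trees, Neumann [7] showed that the GSEMO finds all extreme points in pseudo-polynomial time, and that these points form a 2-approximation. Cerf et al. [8] sharpened the bound and extended it to the NSGA-II. Their population size is proportional to the range of the objective values, like our $N$. Both works follow the progress of weighted sums under edge exchanges, building on Neumann and Wegener [17], and so do we. Tavassoli Kejani, Sutton, and Neumann [10] study instances with few distinct costs.

Do et al. [9] analyze a weighted-sum MOEA/D on matroids, with weights that are derived from the instance. Their subproblems are solved independently of each other, and their polynomial bound holds for every neighborhood size. We do not improve the time bounds of [8, 9]. Our subject is the generic Chebyshev decomposition, for which the exchange turns out to be indispensable.

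In single-objective island models, migration can give exponential speed-ups on constructed functions [14], and the topology can change the runtime [15]. There, all islands optimize the same function. In our setting, the difficulty is that a good offspring may be useful only to a distant subproblem.

On the experimental side, Ishibuchi, Akedo, and Nojima [12] found that a small constant fraction of the population is generally a good neighborhood size. Wang et al. [13] proposed *global replacement*, which assigns an offspring to the subproblems that suit it best. Our home subproblems and Corollary 7 are based on this idea.

## 3 Preliminaries

Let $\mathbb N$ include $0$, and let $[a..b]$ be the set of integers from $a$ to $b$. For $v\in\mathbb R^2$, let $\|v\|=|v_1|+|v_2|$. Inequalities and minima of vectors are meant componentwise.

### The Bi-Objective Minimum Spanning Tree Problem

An instance is a connected multigraph with edge set $E$, where $n=|E|\ge2$, together with costs $c\colon E\to\mathbb N^2$. A *tree* always means a spanning tree, encoded as a bit string of length $n$. Its *value* is $f(x)=\sum_{e\in x}c(e)$, and both components are to be minimized. The integer $F\ge1$ is such that all values lie in $[0..F]^2$. An *exchange* turns a tree $x$ into a tree $x-e+e'$.

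The *extreme points* are the vertices of $\operatorname{conv}\{f(x) : x\text{ is a tree}\}+\mathbb R^2_{\ge0}$. There are at most $F+1$ of them. Each is the unique minimizer of $w\cdot f$ among all values, for an open set of weights $w\in\mathbb R^2_{>0}$. A tree $x$ *$\alpha$-approximates* a vector $v$ if $f(x)\le\alpha v$.

### The MOEA/D Algorithm

Subproblem $m\in[0..N]$ minimizes
$$g_m(v)=\max\{(N-m)\,v_1,\ m\,v_2\},$$
which is the Chebyshev decomposition with uniform weights and reference point $(0,0)$. **We assume $N\ge2F+2$ throughout.**

> **Algorithm 1** (MOEA/D with communication radius $r\in[0..N]$).
> Draw $x^{(0)},\dots,x^{(N)}$ independently and uniformly from all trees. Then repeat:
> 1. Select a subproblem $m$.
> 2. Create $y$ from $x^{(m)}$ by flipping each bit independently with probability $1/n$. If $y$ is not a tree, discard it and end the iteration.
> 3. For all $m'\in[0..N]$ with $|m'-m|\le r$ and $g_{m'}(f(y))\le g_{m'}(f(x^{(m')}))$, set $x^{(m')}\gets y$.
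>
> An archive holds one tree for each non-dominated value generated so far.

This is the algorithm of [1], restricted to trees. Starting from random trees is common for this problem [11]. Selection is uniformly at random unless stated otherwise. Under *cyclic* selection, the subproblems are taken in turn.

### Runtime and Levels

The *runtime* is the number of iterations until the archive contains a tree for every extreme point.

The *level* of subproblem $m$ is $\gamma_m=g_m(f(x^{(m)}))$. Levels never increase, and each takes at most $2F+1$ values. Thus,
$$\text{a run has at most } 2F(N+1)\le N^2 \text{ iterations in which a level decreases.}\tag{1}$$
Mutation creates a given string at Hamming distance $d$ with probability at least $n^{-d}/4$.

A population is *copy-stable* if $\gamma_m\le g_m(f(y))$ whenever $|m-m'|\le r$ and $y=x^{(m')}$. It is *stable* if this also holds for every $y$ obtained from $x^{(m')}$ by one exchange.

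## 4 Tight Runtime Exponents for Non-Trivial Communication Radii

Our main result is the following.

**Theorem 1.** *Let $N$ be sufficiently large, and let $r\in[1..N]$. Consider Algorithm 1 on instances with $2F+2\le N$.*

*(a) On every instance, the expected runtime is $O(N^3n^{80N/r})$.*

*(b) There is an instance with $N\le n\le N^{20}$ on which the runtime is $n^{\Omega(\min\{N/r,\sqrt N\})}$ with probability $1-O(1/N)$.*

The reason for the exponent $N/r$ is as follows. Each subproblem corresponds to a direction in the objective space. An exchange that is good for a weighted sum usually worsens one objective, so only subproblems near the *offspring's* direction may accept it. These lie within the radius if the two edges account for at most about an $r/N$ fraction of the cost. The population therefore optimizes all weighted sums, except for the choice of $O(N/r)$ heavy edges. A single mutation can correct these, and the archive keeps the result. In the lower bound, $\Omega(N/r)$ heavy edges indeed have to be corrected at once.

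After collecting two common tools, we prove the two bounds separately.

### 4.1 Home Subproblems and Covered Vectors

For $v\in[0..F]^2$, define its *direction* and its *home* by
$$p(v)=\frac{v_1}{\|v\|+1}\qquad\text{and}\qquad h(v)=\lfloor Np(v)\rfloor+1.$$
A direct computation gives
$$p(v')-p(v)=\frac{(1-p(v))(v'_1-v_1)-p(v)(v'_2-v_2)}{\|v'\|+1}.\tag{2}$$

**Lemma 2.** *Let $v\in[0..F]^2$. Then $h(v)\in[1..N-1]$. Moreover, let $u\in\mathbb N^2$ satisfy $g_m(u)\le g_m(v)$. If $m\le h(v)$, then $u_1\le v_1$. If $m\ge h(v)$, then $u_2\le v_2$.*

*Proof.* Since $N>\|v\|+1$, we have
$$\frac{Nv_1}{\|v\|+1}<h(v)<\frac{N(v_1+1)}{\|v\|+1}\le N.$$
For $m\le h(v)$, this gives $m<N$ and $mv_2<(N-m)(v_1+1)$. Hence, $(N-m)u_1\le g_m(v)<(N-m)(v_1+1)$. For $m\ge h(v)$, it gives $m>0$ and $(N-m)v_1<m(v_2+1)$. Hence, $mu_2\le g_m(v)<m(v_2+1)$. ∎

We call $v\in[0..F]^2$ *covered* if $\gamma_m\le g_m(v)$ for all $m$. A covered vector stays covered. Every larger vector in $[0..F]^2$ is covered as well, and $(F,F)$ is always covered. If $v$ is covered, then $f(x^{(h(v))})\le v$ by Lemma 2.

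**Lemma 3.** *If $r\ge1$, the population is copy-stable, and $\gamma_{h(v)}\le g_{h(v)}(v)$, then $v$ is covered.*

*Proof.* Suppose that $1\le m\le h(v)$ and that $u=f(x^{(m)})$ satisfies $g_m(u)\le g_m(v)$. By Lemma 2, we have $u_1\le v_1$. Also, $(m-1)u_2\le\frac{m-1}{m}g_m(v)\le g_{m-1}(v)$. With copy-stability, we obtain $\gamma_{m-1}\le g_{m-1}(u)\le g_{m-1}(v)$. Induction yields the claim for all indices below $h(v)$. The indices above are symmetric. ∎

### 4.2 An Upper Bound for Non-Trivial Communication Radii

In this subsection, the trees may be replaced by the bases of any matroid on $E$.

**Theorem 4.** *Let $r\in[1..N]$. From every initial population, and with uniform or cyclic selection, the expected runtime is $O(N^3n^{80N/r})$.*

Given weights $\omega\colon E\to\mathbb R$, call the exchange from $x$ to $x-e+e'$ *improving* if $\omega(e')<\omega(e)$. We use the standard fact that the greedy algorithm finds a minimum-weight base, and that all such bases have the same multiset of weights [16].

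**Lemma 5.** *Let $x$ be a base and $H\subseteq x$. Let $x^*$ be the base found by the greedy algorithm when ties are broken in favor of elements of $x$. Call $e'\in x^*$ blocked if $e'\in H$, or if $e'\notin x$ and no improving exchange inserts $e'$ into $x$ while removing an element outside $H$. Then at most $|H|$ elements are blocked.*

*Proof.* Let $\prec$ be the order used by the greedy algorithm, and let $e'\notin x$ be blocked. Every other element $e$ of the circuit in $x+e'$ lies in $H$ or has $\omega(e)\le\omega(e')$. In the latter case, $e\prec e'$. All predecessors of $e'$ are spanned by its predecessors in $x^*$. Therefore, every blocked $e'$ is spanned by $H\cup\{e\in x^*:e\prec e'\}$.

Now add the elements of $x^*$ to $H$ in the order $\prec$. The rank grows from $|H|$ to $|x^*|$, so exactly $|H|$ additions leave it unchanged. Each blocked element is one of these. ∎

The following lemma is the core of the upper bound. A tree contains few edges that are heavy relative to its own cost. However, the target may be far more expensive than the tree that approaches it, so we have to count the target's edges on all scales.

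**Lemma 6.** *Let $r\ge1$, and let the population be stable. For every extreme point $v^*$, there are a member $x$ of the population and a base $x^*$ of value $v^*$ with $|x^*\setminus x|\le40N/r$.*

*Proof.* Let $\rho=r/N$. Choose $w\in\mathbb R^2_{>0}$ with $w_1/w_2$ irrational such that $v^*$ is the unique minimizer of $w\cdot f$. Let $\omega(e)=w\cdot c(e)$. Since $\omega(e)$ determines $c(e)$, all minimum-weight bases have the same multiset of cost vectors. By swapping the objectives and mirroring the indices, we may assume $w_1>w_2$.

*Exchanges that are communicated.* Let $u$ be covered. Consider an improving exchange from $z=x^{(h(u))}$ to $y$, and set
$$\Delta=f(y)-f(z)\qquad\text{and}\qquad u'=\min\{u+\Delta,(F,F)\}.$$
Then $f(y)\le u'$, $w\cdot u'<w\cdot u$, and $|u'_i-u_i|\le|\Delta_i|$ for $i=1,2$. Suppose that
$$|\Delta_1|+p(u)|\Delta_2|\le\rho\,\|u'\|.\tag{3}$$
Then (2) gives $|h(u')-h(u)|\le r$, so stability yields $\gamma_{h(u')}\le g_{h(u')}(f(y))\le g_{h(u')}(u')$. By Lemma 3, *condition (3) implies that $u'$ is covered.*

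*The choice of $x$.* Call a covered vector $v$ a *sink* if no covered $v'$ with $\|v'\|\ge\|v\|/2$ has $w\cdot v'<w\cdot v$. The covered vector minimizing $w\cdot v$ is a sink. Let $v$ be a sink of largest norm, and let $V=\|v\|$ and $x=x^{(h(v))}$. If $V=0$, then $f(x)=(0,0)=v^*$, and we are done. So assume $V\ge1$. Let $x^*$ be the base given by Lemma 5 for $x$.

*Light edges of $x^*$.* Let $H=\{e\in x:\|c(e)\|>\rho V/4\}$. As $f(x)\le v$, we have $|H|\le4/\rho$. An improving exchange at $x$ between two edges of norm at most $\rho V/4$ would have $\|\Delta\|\le\rho V/2$. It would thus give a vector $v'$ with $\|v'\|\ge V/2$ that satisfies (3), contradicting that $v$ is a sink. By Lemma 5, at most $4/\rho$ edges of $x^*\setminus x$ have norm at most $\rho V/4$.

*Heavy edges of $x^*$.* Fix $\ell\in\mathbb N$, and let $T=2^\ell V$ and $\theta=\rho T^2/(8V)$. We claim that
$$x^*\text{ has at most }\frac{18V}{\rho T}=\frac{18}{2^\ell\rho}\text{ edges with norm in }(\theta,4\theta].\tag{4}$$
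If $T>F$, then $\|v^*\|<2T$, and there are at most $2T/\theta=16V/(\rho T)$ such edges.

Let now $T\le F$. The vector $(v_1,T-v_1)\ge v$ is covered and has norm $T$. Let $u$ minimize $w\cdot u$ among the covered vectors of norm at least $T$. Then $\|u\|<2T$, as otherwise $u$ would be a sink of norm larger than $V$. Moreover,
$$(w_1-w_2)u_1+w_2\|u\|=w\cdot u\le(w_1-w_2)v_1+w_2T.$$
This shows $u_1\le v_1\le V$, and so $p(u)\le V/T$. Let $z=x^{(h(u))}$ and
$$H'=\{e\in z:\|c(e)\|>\theta\ \text{ or }\ c_1(e)>\rho T/2\}.$$
From $f(z)\le u$, we obtain $|H'|\le 2T/\theta+2V/(\rho T)=18V/(\rho T)$.

Suppose that an improving exchange at $z$ removes some $e\notin H'$ and inserts some $e'$ with norm in $(\theta,4\theta]$. Then $\Delta_1+\Delta_2>0$ and $w\cdot\Delta<0$, which implies $\Delta_1<0<\Delta_2$. Hence, $|\Delta_1|\le\rho T/2$ and $p(u)\Delta_2\le4\theta V/T=\rho T/2$. Also, $\|u'\|\ge T$, because either $u'=u+\Delta$ or $u'_2=F\ge T$. Thus (3) holds, and $u'$ contradicts the choice of $u$.

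Consequently, in the base that Lemma 5 gives for $z$ and $H'$, all edges with norm in $(\theta,4\theta]$ are blocked. That base has the same cost vectors as $x^*$, which proves (4).

The intervals $(\theta,4\theta]$ for $\ell\in\mathbb N$ cover $(\rho V/8,\infty)$. Summing (4), at most $36/\rho$ edges of $x^*$ have norm above $\rho V/4$. Together with the light edges, we obtain $|x^*\setminus x|\le40/\rho$. ∎

*Proof of Theorem 4.* Call an iteration a *success* if a level decreases or a new extreme point is generated. By (1), there are at most $N^2+F+1$ successes. Let $\pi=n^{-80N/r}/4$, and assume that some extreme point is still missing.

Every population has a member whose mutation is a success with probability at least $\pi$. For an unstable population, a copy or a single exchange suffices. For a stable one, this is Lemma 6. Under uniform selection, each iteration is thus a success with probability at least $\pi/(N+1)$.

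Under cyclic selection, consider $N+1$ consecutive iterations. If none is a success, the levels stay constant, and the $N+1$ parents form a population with these levels. So one of these iterations had conditional success probability at least $\pi$. Considering the first such iteration shows that the round contains a success with probability at least $\pi$.

In both cases, the expected runtime is $O(N^3/\pi)$. ∎

The radius enters the proof only through (3). This condition can be removed at the price of one further comparison per iteration.

**Corollary 7.** *Let $r=1$, and let step 3 of Algorithm 1 also be executed for $m'=h(f(y))$. Then the expected runtime is $O(N^3n^2)$.*

*Proof.* Suppose that no copy and no single exchange can decrease a level. Choose $w$ for an extreme point $v^*$ as above. Let $v$ be a covered vector minimizing $w\cdot v$, and let $x=x^{(h(v))}$. For every $y$ obtained from $x$ by an exchange, $f(y)$ is covered by Lemma 3. Hence, $w\cdot f(y)\ge w\cdot v\ge w\cdot f(x)$. Lemma 5 with $H=\emptyset$ gives $f(x)=v^*$.

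Therefore, while an extreme point is missing, each iteration decreases a level with probability at least $1/(4(N+1)n^2)$. The claim follows from (1). ∎

### 4.3 A Lower Bound for Non-Trivial Communication Radii

**Theorem 8.** *Let $\alpha,\kappa\ge1$ be integers, let $N\ge768\alpha^2\kappa^2$, and let $1\le r\le N/(768\alpha^2\kappa)$. There are an instance with $2F+2\le N$, at most $N$ vertices, and $n=N^{20}$ edges, and an extreme point $v^*$ of it, with the following property. With probability $1-O(1/N)$, no tree generated up to iteration $n^\kappa$ is an $\alpha$-approximation of $v^*$.*

The constant in $O(1/N)$ is absolute. In our instance, $v^*$ requires two families of large improvements. Fast small changes keep the population spread densely over all directions. A large improvement is then accepted only at one end of the population, and the two families are accepted at opposite ends. The population splits into two parts, each of which has only one family.

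**The instance.** Let $a=4\alpha$, $k=2\kappa$, $b=4a\kappa$, $q=bk$, and $\Lambda=N^5$. The graph is a path of bundles of parallel edges, so a tree picks one edge per bundle. The following bundles, called *gadgets*, contain *good* and *bad* edges.

| gadget | number | good cost | bad cost | good edges | bad edges |
|---|---|---|---|---|---|
| small flat | $q$ | $(0,1)$ | $(a,0)$ | $\Lambda^3$ | $\Lambda^3$ |
| small steep | $q$ | $(1,0)$ | $(0,a)$ | $\Lambda^3$ | $\Lambda^3$ |
| regular flat | $k-1$ | $(0,b)$ | $(ab,0)$ | $\Lambda$ | $\Lambda^2$ |
| regular steep | $k-1$ | $(b,0)$ | $(0,ab)$ | $\Lambda$ | $\Lambda^2$ |
| flat tag | $1$ | $(0,b-a)$ | $(ab-1,0)$ | $1$ | $\Lambda^2$ |
| steep tag | $1$ | $(b-a,0)$ | $(0,ab-1)$ | $1$ | $\Lambda^2$ |

Regular gadgets and tags are *large*. One further bundle of zero-cost edges brings the number of edges to $n=\Lambda^4$. We can take $F=2(a+1)q$, so that $2F+2\le48a^2\kappa^2\le N$. There are $2q+2k\le N/2$ gadgets. The all-good value $v^*=(2q-a,2q-a)$ is the unique minimizer of $f_1+f_2$, and hence an extreme point.

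In a given tree, a gadget is good or bad according to its chosen edge. It is *left* if that edge has first cost $0$, and *right* otherwise. Changing a small gadget changes each objective by at most $a$. Changing a large gadget from left to right raises $f_1$ and lowers $f_2$, each by at least $b-a\ge3a\kappa$.

An offspring that is a tree is a *copy* if no gadget changes. It is a *small step* or a *large step* if exactly one gadget changes and this gadget is small or large, respectively. A population is *small-stable* if no copy and no small step can decrease a level.

To change a gadget to a kind with $\mu$ edges, mutation has to flip the current edge and one of these $\mu$ edges. This has probability at most $\mu/n^2$, independently for different gadgets. Hence,
$$\Pr[\text{the offspring is a tree with at least }\ell\text{ changed gadgets}]\le(N\Lambda^3/n^2)^\ell\le n^{-\ell}.\tag{5}$$

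**Types and stages.** For $i\in[0..k]$, a tree has *type $L_i$* if all large steep gadgets are bad and exactly $i$ large flat gadgets are good, where the flat tag is good only if $i=k$. Type $R_j$ is defined with flat and steep interchanged. Note that $L_0=R_0$.

Every value can be written uniquely as $f^\circ+A\,(a,-1)+B\,(-1,a)$, where $f^\circ$ is the value with all large gadgets bad and all small gadgets good. We call $(A,B)\in\mathbb Z^2$ the *position*. A tree with $s$ bad small flat and $s'$ bad small steep gadgets lies at the *corner* of its type plus $(s,s')$. The corners are
$$L_i\colon(-ib,0),\qquad R_j\colon(0,-jb)\quad(i,j<k),\qquad L_k\colon(-kb,-1),\qquad R_k\colon(-1,-kb).$$

A *stage* is a pair $(i,j)\in[0..k]^2$ with $\max\{i,j\}<k$ or $\min\{i,j\}\ge k-1$. In this stage, the trees of types $L_{i'}$ with $i'\le i$ and $R_{j'}$ with $j'\le j$ are *allowed*, as are their values and positions. Let $(A_L,B_L)$ and $(A_R,B_R)$ be the corners of $L_i$ and $R_j$. Then $A_L\le A_R$ and $B_R\le B_L$. The *staircase* is the lattice path with the four, possibly empty, legs
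$$(A_L,B_L+q)\to(A_L,B_L)\to(A_R,B_L)\to(A_R,B_R)\to(A_R+q,B_R).$$
Its first two legs are attained by type $L_i$, and its last two by type $R_j$. We call $(A_R,B_L)$ the *junction*. Let $v^0,\dots,v^T$ be the values along the staircase. Each difference $v^{t+1}-v^t$ is $(a,-1)$ or $(1,-a)$.

**Lemma 9.** *In every stage, the following statements hold.*

*(i) The only allowed values $u\le(v^{t+1}_1,v^t_2)$ are $v^t$ and $v^{t+1}$.*

*(ii) The only allowed value with $u_1\le v^0_1$ is $v^0$, and allowed trees not of type $L_i$ have $f_1\ge v^0_1+b-a$. The same holds for $v^T$, $R_j$, and the second objective.*

*(iii) If $v^t$ lies before the junction, every allowed tree of value $v^t$ has a small step to $v^{t+1}$. If it lies after the junction, every such tree has a small step to $v^{t-1}$.*

*(iv) The homes $h(v^t)$ are non-decreasing in $t$, and $h(v^{t+\kappa})\ge h(v^t)+r$.*

*Proof.* (i) Every allowed position is at least $(A_L,B_L)$ or at least $(A_R,B_R)$. Thus, none is strictly smaller in both coordinates than a point of the staircase. By symmetry, let $v^{t+1}-v^t=(a,-1)$. Let the position of $u$ be that of $v^t$ plus $(\xi,\eta)$. The assumption on $u$ reads $a\xi-\eta\le a$ and $a\eta\le\xi$. If $\eta<0$, then the first observation, applied to $v^{t+1}$, gives $\xi\ge1$, so $a\xi-\eta>a$. If $\eta>0$, then $a\xi-\eta\ge(a^2-1)\eta>a$. Hence, $\eta=0$ and $\xi\in\{0,1\}$.

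(ii) The value $v^0$ belongs to type $L_i$ with all small gadgets left. In every other allowed type, the large gadgets contribute at least $b-a$ more to $f_1$.

(iii) Consider an allowed tree at $(A_L,B)$ with $B>B_L$. If $i\ge1$, it has type $L_i$. If $i=0$, all corners have second coordinate at most $B_L=0$. In both cases, the tree has a bad small steep gadget, which can be made good. An allowed tree at $(A,B_L)$ with $A<A_R\le0$ has fewer than $kb=q$ bad small flat gadgets, so another one can be made bad. The other two legs are symmetric.

(iv) By (2), each step raises $p$ by at least $1/(2F+1)$. Moreover, $\kappa N/(2F+1)\ge N/(48a^2\kappa)\ge r$. ∎

A population is *settled* in a stage if all its members are allowed and all of $v^0,\dots,v^T$ are covered. It remains settled as long as only allowed trees are accepted. By Lemma 2 and Lemma 9(i, ii), every member of a settled population lies on the staircase. In particular, the subproblems $m\le h(v^0)$ hold the value $v^0$, and the subproblems $m\ge h(v^T)$ hold $v^T$.

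**Lemma 10.** *Let the population be small-stable and consist of trees allowed in stage $(i,j)$. If $x^{(0)}$ has type $L_i$ and $x^{(N)}$ has type $R_j$, then it is settled in this stage.*

*Proof.* Subproblem $0$ minimizes $f_1$, so small-stability gives $f(x^{(0)})=v^0$. Suppose that $\gamma_m\le g_m(v^0)$ for some $m<h(v^0)$. Then $f(x^{(m)})=v^0$ by Lemmas 2 and 9(ii), and therefore $\gamma_{m+1}\le g_{m+1}(v^0)$. By induction and Lemma 3, $v^0$ is covered.

Let now $v^t$ be covered and lie before the junction. We show $\gamma_m\le g_m(v^{t+1})$ for all $m\in[h(v^t)..h(v^{t+1})]$. Subproblem $h(v^t)$ holds $v^t$, so the first case follows from Lemma 9(iii) and small-stability. If the inequality holds for some $m<h(v^{t+1})$, then $x^{(m)}$ has value $v^t$ or $v^{t+1}$, by Lemmas 2 and 9(i). A small step or a copy offers $v^{t+1}$ to subproblem $m+1$, so the inequality holds for $m+1$. By Lemma 3, $v^{t+1}$ is covered.

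Thus, the staircase is covered up to the junction. Starting from subproblem $N$ covers the rest. ∎

**Lemma 11.** *Let the population be settled in stage $(i,j)$, and let an offspring $y$ of a parent with value $v^t$ be accepted by some subproblem. If $f_1(y)>v^t_1+a(\kappa+1)$, then $t\ge T-\kappa$, and the parent has type $R_j$. If $f_2(y)>v^t_2+a(\kappa+1)$, then $t\le\kappa$, and the parent has type $L_i$.*

*Proof.* We show the first statement, as the second is symmetric. Let the parent be $x^{(m)}$, and suppose $t+\kappa+1\le T$. All subproblems from $h(v^{t+1})$ on have $f_2\le v^{t+1}_2<v^t_2$, so $m<h(v^{t+1})$. By Lemma 9(iv), we get $m+r\le h(v^{t+\kappa+1})$. By Lemma 2, the subproblems that are offered $y$ accept it only if $f_1(y)\le v_1^{t+\kappa+1}\le v^t_1+a(\kappa+1)$, a contradiction.

Hence, $t\ge T-\kappa$. Then $v^t_2\le v^T_2+a\kappa<v^T_2+b-a$, and Lemma 9(ii) determines the type. ∎

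The numbers of parallel edges are chosen such that copies, small steps, regular improvements, tag improvements, and multiple changes happen on separate time scales. This lets us follow the run from its random start.

**Lemma 12.** *With probability $1-O(1/N)$, there is a time $\tau$ at which the population is settled in stage $(k,k)$, and every tree generated until $\tau$ differs in at most one gadget from a tree of some type $L_i$ or $R_j$.*

The proof is in the appendix.

*Proof of Theorem 8.* Assume the event of Lemma 12. By (5), with probability at least $1-1/n$, no offspring in the $n^\kappa$ iterations after $\tau$ is a tree with more than $\kappa$ changed gadgets. Assume this as well.

Every point of the staircase of stage $(k,k)$ has a coordinate equal to $-kb$ or has two negative coordinates. No tree of type $L_i$ or $R_i$ with $i<k$ has such a position. So all members of a population settled in this stage have type $L_k$ or $R_k$.

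In type $L_k$, all large gadgets are left. An offspring that changes one of them raises $f_1$ by at least
$$(b-a)-a(\kappa-1)=3a\kappa>a(\kappa+1).$$
By Lemma 11, it is rejected by all subproblems to which it is offered. The same holds for type $R_k$. Therefore, the population stays settled.

Every tree generated up to time $\tau+n^\kappa$ thus has at least $k-\kappa=\kappa$ bad large steep gadgets or at least $\kappa$ bad large flat gadgets. One of its objectives is then at least $\kappa ab-1=2\alpha q-1>\alpha(2q-a)$. ∎

The many parallel edges serve only to reach the trap from a random start. With one edge of each kind per gadget and no zero-cost bundle, $n$ is independent of $N$, and the bound $n^{-\ell}$ in (5) still holds. The last proof then yields the same lower bound $n^\kappa$, with probability at least $1-1/n$, from any population settled in stage $(k,k)$.

### 4.4 Proof of the Tight Runtime Guarantee

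*Proof of Theorem 1.* Part (a) is Theorem 4. For part (b), let $N\ge768$. If $r\le N/768$, apply Theorem 8 with $\alpha=1$ and
$$\kappa=\big\lfloor\min\{N/(768r),\ \sqrt{N/768}\}\big\rfloor\ge1.$$
Otherwise, $N/r$ is bounded, and a lower bound of $n$ suffices. Take $n=N^2$ parallel edges, one of cost $(0,0)$ and all others of cost $(1,1)$. The first edge is chosen initially or within $n$ iterations with probability at most $(N+1)/n+1/n$. ∎

## 5 A Super-Polynomial Lower Bound for Trivial Communication Radius

The proof of Theorem 8 relies on the exchange to steer the population, so $r=0$ needs its own instance.

**Theorem 13.** *Let $\alpha,\kappa\ge1$ be integers, let $N\ge3072\alpha^3\kappa^3$, and let $r=0$. Then the conclusion of Theorem 8 holds for an instance with $2F+2\le N$, at most $N$ vertices, and $n=N^4$ edges.*

*Proof.* Let now $a=4\alpha$, $k=4a\kappa$, $b=4a\kappa^2$, and $q=bk$. Use $k$ regular steep and $q$ small flat gadgets, with costs as in the table. Each gadget has one good edge and $N^3$ bad edges. A zero-cost bundle brings the number of edges to $n=N^4$. A tree with $i$ good large and $s$ good small gadgets has
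$$f_1=bi+a(q-s)\qquad\text{and}\qquad f_2=ab(k-i)+s.$$
We can take $F=(a+1)q$, so $2F+2\le48a^3\kappa^3\le N$. The all-good value $v^*=(q,q)$ is an extreme point.

With probability $1-O(1/N)$, all initial trees have $i=s=0$, and, as in (5), no tree created in the first $n^\kappa$ iterations has more than $\kappa$ changed gadgets. Assume this, and fix a subproblem $m$. Call its current tree *1-bound* if $m=0$ or $(N-m)f_1>mf_2$, and *2-bound* otherwise. After a 1-bound tree, no later tree of this subproblem has larger $f_1$. After a 2-bound tree, no later tree has larger $f_2$.

Let $\Delta i$ and $\Delta s$ be the changes in one iteration. We always have $\Delta s\le\kappa\,\Delta i+2\kappa^2$. From a 2-bound tree, we have $\Delta s\le ab\,\Delta i$. As $|\Delta s|\le\kappa<ab$, this implies
$$\Delta s\le\kappa\,\Delta i.\tag{6}$$

*After a 1-bound tree with $i=i_0$, we never have $i>i_0$.* Otherwise, consider the first violation and the last 1-bound tree before it. Between these two trees, $i$ grows by some $I\ge1$, and all iterations but the first satisfy (6). So $s$ grows by at most $\kappa I+2\kappa^2\le3\kappa^2I$. Then $f_1$ grows by at least $(b-3a\kappa^2)I>0$, which is impossible.

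If the initial tree is 1-bound, we thus have $i=0$ throughout. Otherwise, (6) gives $s\le\kappa k$ up to and including the first time $t$, if any, at which the tree is 1-bound. From then on, $i\le i(t)$ and $f_2\le f_2(t-1)$, where the argument denotes the time. Therefore,
$$s=f_2-ab(k-i)\le s(t-1)+ab\big(i(t)-i(t-1)\big)\le\kappa k+ab\kappa\le q/2-\kappa.$$

Hence, every generated tree has $i\le\kappa$ or $s\le q/2$. In the first case, $f_2\ge aq/2$, and in the second, $f_1\ge aq/2$. Since $aq/2>\alpha q$, the claim follows. ∎

Taken together, our bounds characterize the efficient radii.

**Corollary 14.** *Let $r=r(N)\in[0..N]$. For sufficiently large $N$, the expected runtime of Algorithm 1 is bounded by a fixed polynomial in $n$ and $N$ on all instances with $2F+2\le N$ if and only if $r=\Omega(N)$. Otherwise, no polynomial bounds the expected time to $\alpha$-approximate all extreme points, for any constant $\alpha$.*

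*Proof.* If $r=\Omega(N)$, use Theorem 4. Otherwise, for all fixed $\alpha$ and $\kappa$, Theorem 8 or Theorem 13 applies for infinitely many $N$, with $n\ge N$. ∎

## 6 Conclusion

On OneMinMax, the smallest non-trivial radius is asymptotically optimal [1]. On bi-objective spanning trees, the worst-case exponent is instead proportional to $N/r$, down to $r=\sqrt N$. The neighborhood has to span the change of direction caused by one exchange, and with non-uniform costs, this change can be large. Our threshold agrees with the empirical preference for a constant fraction of the population [12]. Corollary 7 gives a rigorous reason to use global replacement [13].

Our results have several limitations.

- For $r<\sqrt N$, the upper and lower exponents do not match.
- The lower bounds assume uniform selection. From a random start, they use multigraphs with many more edges than subproblems.
- The upper bound uses the origin as reference point. The origin is the ideal point of the instances in Theorems 8 and 13, but we have not shown Lemma 6 for the ideal point of an arbitrary instance.

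A natural next question is whether a constant fraction of the population also suffices for three or more objectives. Another is whether crossover, which can transfer many heavy edges at once, lowers the threshold.

## Appendix: Proof of Lemma 12

Let $\tau$ be the first time at which the population is small-stable, all large flat gadgets of $x^{(0)}$ are good, and all large steep gadgets of $x^{(N)}$ are good. We first exclude five unlikely events and then follow the run deterministically.

**Excluded events.** Let $E_0$ be the event that some initial tree has a good large gadget. A uniform tree picks a uniform edge in each bundle, so $\Pr[E_0]\le(N+1)N/\Lambda=O(1/N)$.

For the other events, we use the following principle. Suppose that in every iteration that starts under a certain condition, a level decreases with probability at least $\pi$, and an unwanted offspring appears with probability at most $\varepsilon$. By (1), the expected number of such iterations is at most $N^2/\pi$. So the probability that one of them has an unwanted offspring is at most $N^2\varepsilon/\pi$.

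A given subproblem is selected with probability at least $1/(2N)$. It then produces a copy with probability at least $1/4$. It changes only a given gadget, to a kind with $\mu$ edges, with probability at least $\mu/(4n^2)$. Making a flat gadget of $x^{(0)}$ good decreases $\gamma_0$, and making a steep gadget of $x^{(N)}$ good decreases $\gamma_N$. This justifies the following table.

| event | condition | unwanted offspring | $\pi$ | $\varepsilon$ |
|---|---|---|---|---|
| $E_1$ | not copy-stable | a tree that is not a copy | $1/(8N)$ | $N\Lambda^3/n^2$ |
| $E_2$ | not small-stable | a large step | $\Lambda^3/(8Nn^2)$ | $N\Lambda^2/n^2$ |
| $E_3$ | $x^{(0)}$ has a bad regular flat gadget, or $x^{(N)}$ has a bad regular steep gadget | a tag becomes good | $\Lambda/(8Nn^2)$ | $2/n^2$ |
| $E_4$ | time before $\tau$ | at least two gadgets change | $1/(8Nn^2)$ | $(N\Lambda^3/n^2)^2$ |

With $n=\Lambda^4$, the four probabilities are at most $8N^4/\Lambda^5$, $8N^4/\Lambda$, $16N^3/\Lambda$, and $8N^5/\Lambda^2$. As $\Lambda=N^5$, each is $O(1/N)$. The last row also shows that $\tau$ is finite almost surely. From now on, assume that none of $E_0,\dots,E_4$ occurs.

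**The course of the run.** We show that until time $\tau$, all members of the population have one of the types $L_i$ or $R_j$, and that the population is settled in some stage whenever it is small-stable.

Initially, all trees have type $L_0=R_0$. Until the population is small-stable, only copies and small steps occur, since $E_2$ and $E_4$ are excluded. By Lemma 10, it is then settled in stage $(0,0)$.

Let the population be settled in stage $(i,j)$. It remains so until a large step $y$ is accepted. A large step raises one objective by at least $b-a>a(\kappa+1)$. By symmetry, let this be $f_2$, so that a large gadget changes from right to left. By Lemma 11, the parent has type $L_i$ and a value $v^t$ with $t\le\kappa$. The only right large gadgets in type $L_i$ are bad flat ones, so one of these becomes good.

As the population is settled, $x^{(0)}$ has type $L_i$ and $x^{(N)}$ has type $R_j$. Since $E_3$ is excluded, the changed gadget can be the tag only if $i=k-1$ and $j\ge k-1$. Hence, $y$ has type $L_{i+1}$, and $(i+1,j)$ is a stage.

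Let $u=f(y)$, and keep the notation $v^0,\dots,v^T$ for stage $(i,j)$. From $t\le\kappa$ and $b-a>a\kappa$, we obtain
$$u_1<v^0_1\qquad\text{and}\qquad u_2>v^0_2.$$
By Lemma 2, only subproblems $m<h(v^0)$ can accept $u$. Suppose that such an $m\ge1$ does so. Then $mv^0_2<mu_2\le g_m(v^0)$, so $mu_2\le(N-m)v^0_1$. Together with $u_1<v^0_1$, this implies
$$g_{m-1}(u)<g_{m-1}(v^0).\tag{7}$$

Since $E_1$ is excluded, only copies occur until the population is next copy-stable. At that time, every subproblem $m<h(v^0)$ holds $v^0$ or $u$. There are two cases.

- *No subproblem holds $u$.* Then all members are allowed in stage $(i,j)$. Covered vectors stay covered, so the population is settled in this stage again.
- *Some subproblem holds $u$.* By (7) and copy-stability, the smallest such index is $0$. So $x^{(0)}$ has type $L_{i+1}$, and $x^{(N)}$ still has type $R_j$. Until the population is next small-stable, only copies and small steps occur, so all members are allowed in stage $(i+1,j)$. By Lemma 9(ii), subproblems $0$ and $N$ keep their types. By Lemma 10, the population is then settled in stage $(i+1,j)$.

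This completes the induction. At time $\tau$, the population is small-stable and hence settled. By the definition of $\tau$, its stage is $(k,k)$. Since $E_4$ is excluded, every tree created before $\tau$ differs from its parent in at most one gadget. ∎
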